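\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\newcommand{\bH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Log}{Log}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Worst-case stability thresholds for perturbed {LTV} systems with small margin, up to factors polynomial in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A criterion of Liu certifies stability of a perturbed linear time-varying system from the time averages of three quantities: the excess of the spectral abscissa over a level $-\kappa$, the gain of the perturbation, and the total variation of a shifted system matrix. We ask how large these averages can be. For real systems of dimension $n\geq2$ with spectral norm at most one, and for $\kappa\leq 1/(4n)$, we give a sufficient condition and destabilizing examples that match up to a factor polynomial in $n$. Without perturbation or excess abscissa, the critical rate of variation is $\min\{\kappa^n,\kappa^{n+1}(n/2h)^n\}$ up to such a factor, where $h=\ln(1+\sqrt2)$. In this setting the optimal coefficient of the classical freezing estimate, in the limit of slow variation, therefore decays like $2h/n$, whereas the coefficient in Vinograd's bound tends to $2$. We also show that a suitably weighted linear criterion is optimal up to polynomial factors when the variation of the shifted matrix is measured. When the variation of the system matrix itself is measured, the product of variation and excess abscissa must be bounded as well, and no linear criterion is optimal in this sense.
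\end{abstract}

\end{frontmatter}

\section{Introduction}
The eigenvalues of $A(t)$ do not decide the stability of the linear time-varying (LTV) system $\dot x=A(t)x$. They do if $A(t)$ is bounded, uniformly Hurwitz and slow enough, either pointwise \cite{Desoer,Coppel} or on average \cite{Ilchmann}. Solo \cite{Solo} allowed the eigenvalues to visit the right half-plane. Gao, Liberzon, Liu and Ba\c sar \cite{Gao} measured slowness by total variation, which covers switching too. Liu \cite{Liu} combined these features with a nonlinear perturbation. In that work $A(t)$ is shifted by the smallest nonnegative scalar $\varphi(t)$ for which $\tilde A(t)=A(t)-\varphi(t)I$ has abscissa at most $-\kappa$. Stability follows if a weighted sum of the integral of $\varphi$, the integral of the perturbation gain and the total variation of $\tilde A$ grows slowly enough. It is noted in \cite{Liu} that this condition may be conservative.

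The closest quantitative results come from the method of freezing. They concern unperturbed systems in which $A(t)$ is Lipschitz with a small constant $\mu$. If $\Vert A(t)\Vert\leq1$, the top Lyapunov exponent exceeds the supremum of the abscissa by at most
\begin{equation}\label{freezing}
2\,(C_n\mu/4)^{1/(n+1)}.
\end{equation}
Here one can take $C_n=n(n+1)/2$ \cite{Bylov}, which Vinograd \cite{Vinograd} lowered to $2n^ne^{-n}/(n-1)!$. With either value, the coefficient of $\mu^{1/(n+1)}$ tends to $2$ as $n\to\infty$. A further reduction of $C_n$ is reported in \cite{Eleutheriadis}; we know that paper only through its abstract, which does not give the value. The power $1/(n+1)$ is attained \cite{Izobov,Elefteriadi}.

We determine the admissible region for all three quantities of \cite{Liu} at once, up to a factor polynomial in $n$. The setting is that of real matrices with $\Vert A(t)\Vert\leq1$ and $\kappa\leq1/(4n)$, and the region refers to the worst case over such matrices. The answer has three consequences. First, in the classical Lipschitz problem with $\mu\leq(8n)^{-n}$, the margin needed for stability is
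\[
\Big(1+O\Big(\frac{\ln n}{n}\Big)\Big)\max\Big\{\mu^{\frac1n},\ \frac{2\ln(1+\sqrt2)}{n}\,\mu^{\frac1{n+1}}\Big\}.
\]
No choice of $C_n$ in \eqref{freezing} gives this behavior, and the power $1/(n+1)$ takes over only at margins of size $n^{-n+o(n)}$. Second, a criterion of the form used in \cite{Liu} holds with weights that are all optimal up to polynomial factors. Third, this is false if the variation of $\tilde A$ is replaced by that of $A$, because short unstable excursions and variation then reinforce each other. Thus the variation of $\varphi$, which forces an extra regularity assumption in \cite{Liu}, carries real information about stability.

The sufficient condition is proved by reducing the system to a scalar differential operator in which only $\det A(t)$ varies to leading order. The range of the determinant is then controlled by an extremal property of Chebyshev polynomials. The same polynomials give the main example.

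Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:A} contains the assumptions and the estimates on a single time window. The main theorem is stated and discussed in Section~\ref{sec:thm}, where its stability part is also proved. Section~\ref{sec:example} constructs the examples and Section~\ref{sec:conclusion} closes the paper. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the induced matrix norm, and $\alpha(A)$ for the largest real part of an eigenvalue of $A$. The total variation $\int_a^b\Vert dA\Vert$ is the supremum of $\sum_i\Vert A(t_i)-A(t_{i-1})\Vert$ over the partitions of $[a,b]$. Let $\bH:=\{z\in\mathbb C:\re z>0\}$ and $D:=d/dt$. Throughout, $n\geq2$ and
\[
h:=\ln(1+\sqrt2),\qquad h_n:=(2h/n)^n .
\]
Note that $\sinh h=1$ and $1<2h<2$. The letter $C$ denotes positive absolute constants, which may change between occurrences. They never depend on $n$.

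A locally integrable function $f\geq0$ has \emph{mean at most $m$} if there is $\varrho$ such that
\[
\int_a^bf(t)dt\leq m(b-a)+\varrho\quad\forall\, b>a\geq0 .
\]
We use the same phrase for a total variation.

We study the system
\begin{equation}\label{sys}
\dot x=A(t)x+g(t,x),\qquad x\in\R^n,
\end{equation}
whose solutions are understood to be locally absolutely continuous. Given $\kappa>0$, we follow \cite{Liu} and set
\[
\varphi(t):=\max\{\alpha(A(t))+\kappa,0\},\quad \tilde A(t):=A(t)-\varphi(t)I .
\]

Two classical facts about $n\times n$ matrices with $\Vert X\Vert,\Vert X'\Vert\leq L$ will be used. Elsner's bound on the spectral variation \cite{Elsner} gives
\begin{equation}\label{elsner}
|\alpha(X)-\alpha(X')|\leq(2L)^{1-1/n}\Vert X-X'\Vert^{1/n}.
\end{equation}
Newton interpolation of the exponential at the eigenvalues gives the Gelfand--Shilov bound (see \cite{Bylov})
\begin{equation}\label{GS}
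\Vert e^{tX}\Vert\leq e^{\alpha(X)t}\sum_{k=0}^{n-1}\frac{(2Lt)^k}{k!},\qquad t\geq0 .
\end{equation}

\section{On the system matrix and its characteristic polynomial}\label{sec:A}
\subsection{Assumptions}
\begin{assum}\label{ass:1}
The function $A:\Rp\to\R^{n\times n}$ is right continuous with left limits, $\Vert A(t)\Vert\leq1$ for all $t$, and $0<\kappa\leq1/(4n)$.
\end{assum}

\begin{assum}\label{ass:2}
We have $|g(t,x)|\leq\gamma(t)|x|+\delta(t)$, where $\gamma\geq0$ has mean at most $\bar\gamma$, and $\delta\geq0$ is measurable and locally bounded. The function $\varphi$ has mean at most $\bar\varphi$, where $0\leq\bar\varphi<\kappa$.
\end{assum}

\begin{assum}\label{ass:3}
One of the following holds.
\begin{itemize}
\item Case I: the total variation of $\tilde A$ has mean at most $\mu$.
\item Case II: the total variation of $A$ has mean at most $\mu$.
\end{itemize}
\end{assum}

Case I uses the quantities that appear in \cite{Liu}. Case II asks nothing about the variation of the abscissa. A general bound $\Vert A(t)\Vert\leq L$ is handled by rescaling time, which replaces $\kappa,\bar\varphi,\bar\gamma,\mu$ by $\kappa/L,\bar\varphi/L,\bar\gamma/L,\mu/L^2$. The restriction $\bar\varphi<\kappa$ is necessary for asymptotic stability, as $A=0$ shows.

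\subsection{Estimates for stable polynomials}
The first lemma is the source of the factor $h_n$.

\begin{lem}\label{lem:segment}
Let $p$ be monic of degree $n$, let $d>0$, and suppose that $p-d$ and $p+d$ have no zeros in $\bH$. Then $p-s$ has no zeros in $\bH$ for any $s\in[-d,d]$. Moreover, with $c:=(d/2)^{1/n}$,
\[
|p(z)|\geq d\sinh\Big(n\arsinh\frac{\re z}{2c}\Big)\quad\forall z\in\bH .
\]
\end{lem}

The first assertion is a known relative of the Gauss--Lucas theorem; see \cite{Cheritat}. Both assertions are proved in Appendix~\ref{app:segment}.

\begin{lem}\label{lem:kernel}
Let $p$ be a real monic polynomial of degree $n$ with no zeros in $\bH$, and let $0<r\leq1/n$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item $|p(z)|\geq(|z|\re z)^{n/2}$ for $z\in\bH$.
\item Every vector-valued solution of $p(D)y=0$ satisfies
\[
|y(t)|\leq(1+2nrt)^n\max_{[0,1/r]}|y|\quad\forall t\geq0 .
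\]
\item Suppose that all zeros of $p$ have modulus at most $2$. For $0\leq k<n$, let $G_k$ be the impulse response of $z^k/p(z)$, and let $\bar G_k:=\sup_{t\geq0}e^{-rt}|G_k(t)|$. Then
\[
\bar G_0\leq r^{1-n},\qquad\sum_{k=1}^{n-1}\binom nk\bar G_k\leq Cnr^{2-n}.
\]
\end{enumerate}
\end{lem}

Part (ii) is an inequality of Tur\'an type. The lemma is proved in Appendix~\ref{app:kernel}. To pass from matrices to polynomials, write
\[
\det(zI-B)=\sum_{k=0}^na_kz^k,\quad\adj(zI-B)=\sum_{k=0}^{n-1}M_kz^k .
\]

\begin{lem}\label{lem:coeff}
On the set $\{B:\Vert B\Vert\leq1\}$ we have $\Vert M_k\Vert\leq\binom nk$, and both $a_k$ and $M_k$ are Lipschitz in $B$ with constant $n\binom nk$.
\end{lem}
\begin{pf}
The determinant of $X$ is the restriction of $X^{\otimes n}$ to antisymmetric tensors. Up to transposition and a fixed orthogonal change of basis, $\adj X$ is the corresponding restriction of $X^{\otimes(n-1)}$. For $m\leq n$, the coefficient of $z^k$ in $(zI-B)^{\otimes m}$ is a sum of $\binom mk$ tensor products of copies of $I$ and $-B$. Each product has norm at most $1$ and Lipschitz constant at most $n$.
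\end{pf}

\subsection{Growth over one time window}
Let $0<r\leq1/n$, $\tau\geq1$ and $W:=[0,\tau/r]$. In this subsection $\xi$ is a solution on $W$ of
\[
\dot\xi=(B(t)+E(t))\xi,
\]
where $B$ is real and right continuous with total variation at most $v$, and $\int_W\Vert E\Vert dt\leq\Gamma$. Put
\begin{equation}\label{def:Y}
Y:=r^{1-n}(\Gamma+v)+h_nr^{-n}v,\qquad\eta:=r/n .
\end{equation}
We need a precise estimate for small $Y$ and a rough one for arbitrary $Y$.

\begin{prop}\label{prop:fine}
There is an absolute constant $C_0$ with the following property. Suppose that $\Vert B(t)\Vert\leq1$ on $W$ and that $S:=\{t\in W:\alpha(B(t))\leq-\eta\}$ is nonempty. Let $m$ be the measure of $W\setminus S$. If
\[
\varepsilon:=Y+r^{1-n}vm\leq(n\tau)^{-C_0},
\]
then
\[
|\xi(t)|\leq(n\tau)^{C_0n}e^{rt}\max_{[0,1/r]}|\xi|\quad\forall t\in W .
\]
\end{prop}
\begin{pf}
We take $C_0$ large enough for each smallness requirement on $\varepsilon$ below.

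\emph{Step 1: a reference polynomial.}
On the closure of $\{B(t):t\in S\}$, choose matrices that minimize and maximize $a_0$. Let $p_1$ and $p_2$ be their characteristic polynomials. All zeros of $p_1,p_2$ have real part at most $-\eta$. By Lemma~\ref{lem:coeff}, $\Delta:=p_2(0)-p_1(0)$ satisfies
\begin{equation}\label{Delta}
0\leq\Delta\leq nv\leq n\varepsilon\Big(\frac{nr}{2h}\Big)^n\leq(nr)^n\leq1 .
\end{equation}
If $\Delta\leq r^n/2$, put $d:=\Delta$ and $p:=p_1$. Otherwise put $d:=\Delta/2$ and $p:=p_1+d$. In both cases $|a_0(B(t))-p(0)|\leq d$ on $S$. Also $|p_1|\leq1$ at the zeros of $p$, so these zeros have modulus at most $2$. We claim that $p$ has no zeros in $\bH$ and that
\begin{equation}\label{circle}
|p(z)|\geq(1+1/n)\,d\quad\text{when }\re z=r .
\end{equation}
In the first case this is clear, since $|p_1|\geq r^n$ on that line.

Consider the second case. From $r^n/2<\Delta\leq nv$ and $v\leq\varepsilon r^{n-1}$ we get $r\leq2n\varepsilon$ and $v\leq2\varepsilon\Delta/r$. For $|w|\leq1/n$, Lemma~\ref{lem:coeff} then gives
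\begin{equation}\label{derdiff}
|p_2'(w)-p_1'(w)|\leq n^2v(1+|w|)^{n-1}\leq6n^2\varepsilon\Delta/r .
\end{equation}
Suppose that $p_1(z)=-\Delta$ for some $z\in\bH$. Lemma~\ref{lem:kernel}(i), applied to $p_1(\cdot-\eta)$ at $z+\eta$, gives $(\eta|z|)^{n/2}\leq\Delta\leq(nr)^n$. Hence $|z|\leq n^3r\leq 2n^4\varepsilon\leq1/n$. By \eqref{derdiff},
\[
|p_2(z)|=|(p_2-p_1)(z)-(p_2-p_1)(0)|\leq6n^5\varepsilon\Delta .
\]
The zeros of $p_2$ are at distance at least $\eta$ from $z$, so $|p_2'(z)|\leq(n/\eta)|p_2(z)|$. Using \eqref{derdiff} again, we obtain $|p_1'(z)|\leq12n^7\varepsilon\Delta/r$. On the other hand, one of the zeros $w_j$ of $p_1$ lies within $\Delta^{1/n}\leq nr$ of $z$. Therefore
\[
\frac{|p_1'(z)|}{\Delta}\geq\sum_j\re\frac1{z-w_j}\geq\frac{\eta}{(nr)^2}=\frac1{n^3r}.
\]
This is a contradiction when $12n^{10}\varepsilon<1$.

Thus $p\pm d$ have no zeros in $\bH$, and Lemma~\ref{lem:segment} applies. By \eqref{Delta} and $n\varepsilon\leq e^{-2}$,
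\[
\frac r{2c}\geq\frac hn\,e^{2/n}\geq\sinh\frac{h+1/n}{n},
\]
where the last step uses $\sinh u\leq ue^{u^2/6}$. So $|p|\geq d\sinh(h+1/n)$ on $\re z=r$, which proves \eqref{circle}.

\emph{Step 2: an integral equation.}
We multiply the system by the adjugate, a device also used for hyperbolic systems \cite{DS}. Evaluate $a_k$ and $M_k$ at $B(t)$. They satisfy $M_{k-1}-M_kB=a_kI$ for $0\leq k<n$, with $M_{-1}=0$ and $M_{n-1}=I$. Extend $\xi$ by zero to $t<0$. In the sense of distributions,
\[
D(M_k\xi)-M_{k-1}\xi+a_k\xi=f_k .
\]
Here $f_k$ is the measure $(dM_k)\xi+M_kE\xi\,dt$ on $t>0$, plus the point mass $M_k(0)\xi(0)$ at $0$. Apply $D^k$ and sum over $k<n$. The sum telescopes to
\[
p(D)\xi=\sum_{k<n}D^k(f_k-q_k\xi),
\]
where $\det(zI-B(t))-p(z)=\sum_{k<n}q_k(t)z^k$. We have $|q_k|\leq n\binom nkv$ for $k\geq1$ and $|q_0|\leq2nv$. The function $q:=q_0\one_S$ satisfies $|q|\leq d$. Convolution with $G_0$ gives
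\begin{equation}\label{inteq}
\xi=y+\mathcal R\xi-G_0*(q\xi)\quad\text{on }W,
\end{equation}
where $y:=\sum_kG_kM_k(0)\xi(0)$ solves $p(D)y=0$, and
\begin{multline*}
\mathcal R\xi:=\sum_{k=0}^{n-1}G_k*\big((dM_k)\xi+M_kE\xi\big)\\
-\sum_{k=1}^{n-1}G_k*(q_k\xi)-G_0*(q_0\one_{W\setminus S}\xi).
\end{multline*}

\emph{Step 3: a small-gain argument.}
Let $\Vert f\Vert_s$ be the norm of $e^{-rt}f$ in $L^s(W)$. By Lemmas~\ref{lem:kernel}(iii) and~\ref{lem:coeff}, the three parts of $\mathcal R$ have gains in $\Vert\cdot\Vert_\infty$ at most $Cr^{1-n}(nv+\Gamma)$, $Cn^2r^{2-n}v\tau/r$ and $2nr^{1-n}vm$. Hence
\begin{equation}\label{Rbound}
\Vert\mathcal R\xi\Vert_\infty\leq Cn^2\tau\varepsilon\Vert\xi\Vert_\infty .
\end{equation}
By \eqref{circle} and Plancherel's theorem, $\Vert G_0*(q\xi)\Vert_2\leq\frac n{n+1}\Vert\xi\Vert_2$. Thus \eqref{inteq} implies
\begin{equation}\label{L2}
\Vert\xi\Vert_2\leq(n+1)\sqrt{\tau/r}\,\Vert y+\mathcal R\xi\Vert_\infty .
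\end{equation}
On the line $\re z=r$, the bounds \eqref{Delta}, \eqref{circle} and Lemma~\ref{lem:kernel}(i) give $d/|p|\leq(d/|p|)^{2/n}\leq n^2r/|z|$. Therefore $d\Vert G_0\Vert_2\leq n^2\sqrt r$, and
\begin{equation}\label{L2inf}
\Vert G_0*(q\xi)\Vert_\infty\leq n^2\sqrt r\,\Vert\xi\Vert_2 .
\end{equation}
Insert \eqref{L2} and \eqref{L2inf} into \eqref{inteq}, and absorb the term $\mathcal R\xi$ by \eqref{Rbound}. This yields $\Vert\xi\Vert_\infty\leq Cn^3\sqrt\tau\Vert y\Vert_\infty$.

By causality, \eqref{Rbound} and \eqref{L2inf} also hold with all norms taken over $[0,1/r]$. So \eqref{inteq} gives $\max_{[0,1/r]}|y|\leq Cn^2\max_{[0,1/r]}|\xi|$. Lemma~\ref{lem:kernel}(ii) extends this bound to $W$ at the cost of a factor $(1+2n\tau)^n$, which completes the proof.
\end{pf}

\begin{lem}\label{lem:rough}
Suppose that $\Vert B(t)\Vert\leq3$ on $W$. Then $\alpha(B(t))$ oscillates by at most $6nr(1+Y)$ on $W$. Moreover, for every $\beta\geq\alpha(B(0))$ and $t\in W$,
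\[
e^{-\beta t}|\xi(t)|\leq e^{Cn^2\tau(1+Y)}\max_{0\leq s\leq1/r}e^{-\beta s}|\xi(s)| .
\]
\end{lem}
\begin{pf}
Let $w:=v+r\Gamma$ and $\omega:=nr(1+Y)$. Then $w\leq Y(nr)^n\leq\min\{\omega,\omega^n\}$, and the first claim follows from \eqref{elsner}.

Let $B_0:=B(0)-\beta I$. By \eqref{GS},
\[
\Vert e^{tB_0}\Vert\leq\max\{1,u^{1-n}\}e^{6ut}\quad\forall u>0 .
\]
Set $\zeta:=e^{-\beta t}\xi$, $y:=e^{tB_0}\xi(0)$ and $F:=B-B(0)+E$, so that
\[
\zeta(t)=y(t)+\int_0^te^{(t-s)B_0}F(s)\zeta(s)ds .
\]
The integral of $\Vert F\Vert$ is at most $w/r$ over $[0,1/r]$ and at most $w\tau/r$ over $W$. Taking $u=r$ and applying Lemma~\ref{lem:kernel}(ii) to $y$, we get
\[
\max_W|y|\leq(1+2n\tau)^n(1+e^6n^nY)\max_{[0,1/r]}|\zeta| .
\]
Taking $u=\omega$ and applying Gr\"onwall's inequality, we get $\max_W|\zeta|\leq e^{7\omega\tau/r}\max_W|y|$. These two bounds prove the second claim.
\end{pf}

\section{The worst-case stability region}\label{sec:thm}
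Let $\sigma:=\kappa-\bar\varphi$ be the margin that remains on average. Put $\theta:=0$ in Case~I and $\theta:=\bar\varphi/\kappa$ in Case~II, and define
\begin{equation}\label{def:Theta}
\Theta:=\frac{\bar\gamma}{\sigma^n}+\frac{\mu}{\sigma^{n+1}}\big(\sigma+\theta+h_n\big).
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $K$ such that the following holds in each of Cases I and II, for all $n\geq2$, $0\leq\bar\varphi<\kappa\leq1/(4n)$ and $\bar\gamma,\mu\geq0$.
\begin{enumerate}\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $\Theta\leq n^{-K}$, then for every system \eqref{sys} satisfying Assumptions~\ref{ass:1}, \ref{ass:2} and \ref{ass:3} there are $k_1,k_2,k_3>0$ such that
\begin{equation}\label{ISS}
|x(t)|\leq k_1e^{-k_2(t-t_0)}|x(t_0)|+k_3\sup_{[t_0,t]}\delta
\end{equation}
for all solutions and all $t\geq t_0\geq0$.
\item If $\Theta\geq n^K$, then some periodic system \eqref{sys} satisfying these assumptions, with $g$ linear in $x$ and $\delta\equiv0$, has an exponentially growing solution. Both $A(t)$ and $\alpha(A(t))$ can be taken piecewise absolutely continuous, as required in \cite{Liu}. If $\bar\varphi=\bar\gamma=0$, one can take $g\equiv0$ and $A(t)$ Lipschitz with constant $\mu$, with $\alpha(A(t))\leq-\kappa$ for all $t$.
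\end{enumerate}
\end{thm}

\subsection{Discussion of Theorem~\ref{thm:main}}
We begin with the classical problem. Let $\kappa_n(\mu)$ be the infimum of those $\kappa>0$ for which $\dot x=A(t)x$ is uniformly exponentially stable whenever $A(t)\in\R^{n\times n}$ is Lipschitz with constant $\mu$, $\Vert A(t)\Vert\leq1$ and $\alpha(A(t))\leq-\kappa$.

\begin{cor}\label{cor:freezing}
As $n\to\infty$, uniformly in $0<\mu\leq(8n)^{-n}$,
\[
\kappa_n(\mu)=\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\max\Big\{\mu^{\frac1n},\frac{2h}n\mu^{\frac1{n+1}}\Big\}.
\]
\end{cor}
\begin{pf}
Let $\kappa_0$ be the maximum on the right, and let $\bar\varphi=\bar\gamma=0$. At $\kappa=\kappa_0$ we have $1\leq\Theta\leq n+1$. Hence $\Theta\leq n^{-K}$ at $\kappa=n^{(K+2)/n}\kappa_0$, and $\Theta\geq n^K$ at $\kappa=n^{-K/n}\kappa_0$. For large $n$ we have $\kappa_0\leq1/(8n)$, so both values are at most $1/(4n)$ and Theorem~\ref{thm:main} applies.
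\end{pf}

For very small $\mu$, the required margin is thus smaller than Vinograd's by a factor asymptotic to $n/h$. A single-power estimate cannot capture this over the whole range. Indeed, if $\kappa_n(\mu)\leq c\mu^{1/(n+1)}$ at $\mu=(8n)^{-n}$, then Corollary~\ref{cor:freezing} forces $c\geq1-o(1)$.

We turn to criteria of the form used in \cite{Liu}, namely
\begin{multline}\label{linear}
w_1\int_a^b\varphi\,dt+w_2\int_a^b\gamma\,dt+w_3\int_a^b\Vert d\tilde A\Vert\\
\leq(b-a)+\varrho\qquad\forall\, b>a\geq0 .
\end{multline}
Fix $n$ and $\kappa\leq1/(4n)$. Call positive weights \emph{valid} if \eqref{linear}, for any $\varrho$, implies \eqref{ISS} whenever Assumption~\ref{ass:1} holds and $|g|\leq\gamma|x|+\delta$. Set
\[
w_1^*:=\frac1\kappa,\quad w_2^*:=\frac1{\kappa^n},\quad w_3^*:=\frac{\kappa+h_n}{\kappa^{n+1}} .
\]

\begin{cor}\label{cor:linear}
The weights $(2nw_1^*,n^{K+3}w_2^*,n^{K+3}w_3^*)$ are valid, and all valid weights satisfy $w_i\geq n^{-K}w_i^*$ for $i=1,2,3$. If $\tilde A$ is replaced by $A$ in \eqref{linear}, then all valid weights also satisfy
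\begin{equation}\label{product}
w_1w_3\geq\frac{w_1^*w_3^*}{4n^K(\kappa+h_n)} .
\end{equation}
\end{cor}
\begin{pf}
Under \eqref{linear} we may take $\bar\varphi=1/w_1$, $\bar\gamma=1/w_2$ and $\mu=1/w_3$. For the stated weights, $\sigma^{n+1}\geq\kappa^{n+1}/4$ and hence $\Theta\leq8n^{-K-3}\leq n^{-K}$.

Conversely, $A=0$ shows that valid weights have $w_1\geq w_1^*$. The bounds on $w_2$ and $w_3$ follow from Theorem~\ref{thm:main}(b) with $(\bar\varphi,\bar\gamma,\mu)$ equal to $(0,1/w_2,0)$ and $(0,0,1/w_3)$. For \eqref{product}, use Case~II with $\bar\varphi=1/(2w_1)$, $\bar\gamma=0$ and $\mu=1/(2w_3)$. Validity then requires $n^K>\Theta\geq1/(4w_1w_3\kappa^{n+2})$.
\end{pf}

Two comparisons explain this corollary.
\begin{itemize}
\item In \cite{Liu}, $w_2>2c_2^2/c_1$ and $w_3>2c_2^3/c_1$. Here $c_1\leq1/2$, and $c_2$ bounds the solution $P$ of $\tilde A^\top P+P\tilde A=-I$. Let $U$ be the matrix with ones on the superdiagonal and zeros elsewhere. For $A=-\kappa I+(1-\kappa)U$, the corner entry of $e^{tA}$ gives
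\[
\Vert P\Vert\geq\binom{2n-2}{n-1}\frac{(1-\kappa)^{2n-2}}{(2\kappa)^{2n-1}}\geq n^{-C}\kappa^{1-2n}.
\]
If its constants are to cover all matrices of norm at most one, that criterion therefore has $w_2\geq n^{-C}\kappa^{2-4n}$ and $w_3\geq n^{-C}\kappa^{3-6n}$. It can do better for a particular system whose $P(t)$ is known.

\item Theorem~\ref{thm:main} gives the same threshold in Cases I and II for each of the three quantities taken alone. The cases differ only through the term $\mu\theta$ in \eqref{def:Theta}. By \eqref{product}, a linear criterion based on the variation of $A$ must overweight either $\varphi$ or the variation by a factor of at least $n^{-C}(\kappa+h_n)^{-1/2}$. For $\kappa\leq h_n$ this factor is $n^{n/2+o(n)}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We first reduce the claim to a linear system in Case~II. We then cut time into windows and show that those where Proposition~\ref{prop:fine} does not apply contribute little.

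\emph{Step 1: reductions.}
Along a given solution put
\[
E(t):=\frac{\gamma\,g\,x^\top}{(\gamma|x|+\delta)|x|},
\]
with $E=0$ where the denominator vanishes. Then $\Vert E\Vert\leq\gamma$ and $|g-Ex|\leq\delta$. By variation of constants, it suffices to prove that
\begin{equation}\label{linsys}
\dot x=(A(t)+E(t))x
\end{equation}
is exponentially stable, uniformly in $t_0$ and in measurable $E$ with $\Vert E\Vert\leq\gamma$.

We prove this in Case~II under a weaker norm bound:
\begin{equation}\label{weaknorm}
\Vert A(t)\Vert\leq1+\psi(t),\qquad0\leq\psi\leq2,
\end{equation}
where $\psi$ has mean at most $1/(2n)$. Case~I then follows. Indeed, $\tilde A+\bar\varphi I$ satisfies \eqref{weaknorm} with $\psi=\varphi+\bar\varphi$, and its abscissa is at most $-\sigma$. So it belongs to Case~II with $(\kappa,\bar\varphi)$ replaced by $(\sigma,0)$, and with the same $\Theta$. Passing from $\tilde A+\bar\varphi I$ to $A$ multiplies solutions by $\exp\int_{t_0}^t(\varphi-\bar\varphi)\leq e^\varrho$.

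\emph{Step 2: one window.}
Let $r:=\sigma/(1+15/n)$ and $\eta:=r/n$, so that $\sigma=r+15\eta$. For a number $\tau\geq2$ to be chosen, put
\[
T:=\tau/r,\quad t_j:=t_0+jT,\quad W_j:=[t_j,t_{j+1}+1/r].
\]
Let $v_j$ be the variation of $A$ on $W_j$, let $\Gamma_j:=\int_{W_j}\gamma\,dt$, and define $Y_j$ by \eqref{def:Y}. Let $m_j$ be the measure of $\{t\in W_j:\varphi(t)>\eta\}$. Let $\varphi_j,\psi_j$ be the averages of $\varphi,\psi$ over $[t_j,t_{j+1}]$. Finally, set
\begin{align*}
Z_j&:=Y_j+(r^{1-n}v_jm_j)^{1/2},&\alpha_j&:=\varphi(t_j)-\kappa,\\
\ell_j&:=1+\psi_j+\varphi_j+2/n,&\beta_j&:=\varphi_j-\kappa+9\eta .
\end{align*}
Note that $1\leq\ell_j\leq8$. We measure a nonzero solution of \eqref{linsys} by
\[
N_j:=\max_{0\leq s\leq1/r}e^{-\alpha_js}|x(t_j+s)| .
\]
By the first claim of Lemma~\ref{lem:rough}, the numbers $\alpha_j,\alpha_{j+1},\beta_j$ differ by at most $Cnr(1+Z_j)$. Exchanging them in an exponential weight on $[0,1/r]$ thus costs a factor of at most $e^{Cn(1+Z_j)}$. The second claim of that lemma, with $\beta=\alpha_j$, now gives
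\begin{equation}\label{loud}
\ln\frac{N_{j+1}}{N_j}\leq\beta_jT+Cn^2\tau(1+Z_j).
\end{equation}

Suppose next that $8Z_j\leq(16n\tau)^{-C_0}$. Then $v_j\leq r$, and on $W_j$ we have
\[
\Vert A-\beta_jI\Vert\leq1+\psi_j+v_j+\varphi_j+\kappa+9\eta\leq\ell_j .
\]
Take $B:=(A-\beta_jI)/\ell_j$ and $\xi:=e^{-\beta_j(t-t_j)}x$, as functions of the new time $\ell_j(t-t_j)$. Whenever $\varphi(t)\leq\varphi_j+\eta$, we have $\alpha(B)\leq-8\eta/\ell_j\leq-\eta$. Such times exist, and the remaining times have measure at most $8m_j$ in the new time. The new window has length at most $16\tau/r$, and $\varepsilon\leq8Z_j$. So Proposition~\ref{prop:fine} applies and gives
\[
\ln\frac{N_{j+1}}{N_j}\leq(\beta_j+\ell_jr)T+Cn\ln(n\tau).
\]
On all other windows $1+Z_j\leq(n\tau)^CZ_j$, and we use \eqref{loud}. Hence, for every $j$,
\begin{equation}\label{step}
\ln\frac{N_{j+1}}{N_j}\leq(\beta_j+\ell_jr)T+Cn\ln(n\tau)+(n\tau)^CZ_j .
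\end{equation}

\emph{Step 3: averaging.}
Write $\langle\cdot\rangle$ for the average over $0\leq j<J$. The following bounds hold up to errors that tend to zero as $J\to\infty$, uniformly in $t_0$ and $E$. First,
\[
\langle\beta_j+\ell_jr\rangle\leq-\sigma+9\eta+r(1+3/n)=-3\eta .
\]
Since $W_j\subset[t_j,t_{j+2}]$, we have $\langle v_j\rangle\leq2\mu T$ and $\langle\Gamma_j\rangle\leq2\bar\gamma T$. By Markov's inequality,
\[
\langle m_j\rangle\leq2T\min\{1,\bar\varphi/\eta\}\leq Cn\theta T .
\]
As $(\sigma/r)^{n+1}\leq C$, the Cauchy--Schwarz inequality yields
\[
\langle Z_j\rangle\leq C\tau\big(\Theta+\sqrt{n\Theta}\big).
\]
Choose $\tau$ to be a fixed power of $n$, large enough that the second term on the right of \eqref{step} is at most $\tau/n=\eta T$. Then choose $K$ so large that $\Theta\leq n^{-K}$ makes the average of the third term at most $\eta T$. Summing \eqref{step}, we obtain
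\[
\ln(N_J/N_0)\leq-\eta TJ+o(J).
\]
We have $|x(t_J)|\leq N_J$. By Gr\"onwall's inequality, the growth of solutions over intervals of length at most $T$ is bounded uniformly in $t_0$ and $E$, and hence so is $N_0/|x(t_0)|$. This proves the uniform exponential stability of \eqref{linsys}, and with it part (a).

\section{Destabilizing examples}\label{sec:example}
We prove Theorem~\ref{thm:main}(b) with one example for each term of \eqref{def:Theta}. Assume that $\Theta\geq n^K$. We may enlarge $K$, since this preserves part (a). Let $e_1,\dots,e_n$ be the standard basis and $U:=\sum_{i<n}e_ie_{i+1}^\top$. Only the first example has $g\neq0$.

\subsection{A perturbed or rotating Jordan block}
The two examples of this subsection are of a classical kind. Let $X:=-\sigma I+(1-\sigma)U$. Then $\Vert X\Vert\leq1$, $\alpha(X)+\kappa=\bar\varphi$ and $(1-\sigma)^{n-1}\geq3/4$.

If $\bar\gamma\geq2\sigma^n$, take $A=X$ and $g=\bar\gamma e_ne_1^\top x$. The resulting constant matrix has the eigenvalue $-\sigma+(\bar\gamma(1-\sigma)^{n-1})^{1/n}>0$.

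If $\mu\geq12\sigma^n$, let $\omega:=6\sigma^n$ and
\[
\Omega:=\omega(e_ne_1^\top-e_1e_n^\top),\qquad A(t):=e^{-t\Omega}Xe^{t\Omega}.
\]
Then $\varphi\equiv\bar\varphi$, and both $A$ and $\tilde A$ are Lipschitz with constant $2\omega\leq\mu$. The variable $e^{t\Omega}x$ evolves under the matrix $X+\Omega$, whose characteristic polynomial is
\[
(z+\sigma)^n+\omega^2(z+\sigma)^{n-2}-\omega(1-\sigma)^{n-1}.
\]
At $z=0$ this is at most $\sigma^n(1+36\sigma^2-9/2)<0$. So there is a positive eigenvalue.

From now on we may assume $\bar\gamma<2\sigma^n$ and $\mu<12\sigma^n$. With $\vartheta:=\max\{\theta,h_n\}$ and $K$ large, the inequality $\Theta\geq n^K$ then implies
\begin{equation}\label{remaining}
\mu\geq\frac{n^K\sigma^{n+1}}{4\vartheta},\qquad\sigma\leq48n^{-K}\vartheta .
\end{equation}

\subsection{Short unstable pulses}
Suppose that $\theta\geq h_n$, which can happen only in Case~II. Put
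\[
s:=\sigma\Big(1+\frac\theta n\Big),\quad f:=\frac{\theta}{100n^4},\quad M:=\frac{21ns^n}f ,
\]
and $\ell:=1-s$. Then $s\leq\kappa$ and $\ell^n\geq3/4$. Let $Q(t)=M$ on the intervals $[k/s,(k+f)/s)$, $k=0,1,\dots$, and let $Q(t)=0$ elsewhere. Define
\[
A(t):=-sI+\ell U+\ell^{1-n}Q(t)e_ne_1^\top .
\]
By \eqref{remaining}, $M\leq Cn^5\sigma^n/\theta\leq\ell^n$ for large $K$. So $A+sI$ is a weighted cyclic shift with weights in $[0,\ell]$, and $\Vert A\Vert\leq1$. The mean variation of $A$ is
\[
2\ell^{1-n}Ms\leq Cn^5\sigma^{n+1}/\theta\leq\mu .
\]
We have $\varphi=\kappa-s+Q^{1/n}$. Since $\theta^{-1/n}\leq n$, $(21n)^{1/n}\leq6.5$ and $s\leq1.5\sigma$, the mean of $Q^{1/n}$ is
\[
(21n)^{1/n}sf^{1-1/n}\leq10\sigma\,\frac{n\theta}{10n^2}=s-\sigma .
\]
Thus $\varphi$ has mean at most $\kappa-\sigma=\bar\varphi$.

The function $y:=e^{st}x_1$ solves $y^{(n)}=Qy$. For $x(0)=e_1$ it is positive and nondecreasing. Let $k\geq n$. In Taylor's formula with integral remainder for $y(k/s)$, keep only the pulse that starts at $(k-n)/s$. This gives
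\[
\frac{y(k/s)}{y((k-n)/s)}\geq\frac{(n-1)^{n-1}}{(n-1)!}\,\frac{Mf}{s^n}\geq21e^{n-2}>e^{n+1},
\]
where we used $j!\leq e\,j^{j+1/2}e^{-j}$ with $j=n-1$. Over the same interval $e^{st}$ grows only by the factor $e^n$. Hence $x_1$ grows exponentially.

\subsection{A resonant Chebyshev system}
It remains to treat $\theta<h_n$. Let
\[
\chi(t):=\max\{-1,\min\{1,\sqrt2\sin\pi t\}\}.
\]
This function is Lipschitz, has period $2$, and equals $(-1)^k$ on $[k+\frac14,k+\frac34]$ for every integer $k$.

\begin{prop}\label{prop:seed}
For every $n\geq2$ there are a real monic polynomial $P$ of degree $n$, with zeros of modulus at most $n^C$, and numbers $0<\nu\leq n^C$ and $0<d\leq n^C/h_n$, with the following properties. The largest real part of a zero of $(P-d)(P+d)$ is $-1$, and the equation
\begin{equation}\label{seed}
P(D)y+d\chi(\nu t)y=0
\end{equation}
has a Floquet exponent with positive real part.
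\end{prop}

The proof is in Appendix~\ref{app:seed}. It rests on the fact that rescaled Chebyshev polynomials approximate $\cosh z$. The equation $\cosh(D)y+\chi y=0$ is a difference equation, and it has solutions that grow like $(1+\sqrt2)^t$.

Let $w_1(t),\dots,w_n(t)$ be the zeros of $P+d\chi(\nu\sigma t)$. Each lies within $d^{1/n}$ of a zero of $P$, so $|w_j|\leq n^C$. By Lemma~\ref{lem:segment}, $\re w_j\leq-1$. Put $\ell:=1-1/n$, and let $A_0(t)$ be $\ell$ times the companion matrix with eigenvalues $\sigma w_j(t)/\ell$. That companion matrix is $U$ plus a last row of coefficients. Hence, by \eqref{remaining} with $K$ large,
\[
\Vert A_0(t)\Vert\leq\ell(1+\sigma n^C/\ell)^n\leq1-\frac3{4n}.
\]
The only time-dependent term is $-\ell^{1-n}\sigma^nd\chi(\nu\sigma t)$, in the lower left entry. So
\[
\Vert\dot A_0\Vert\leq Cd\nu\sigma^{n+1}\leq n^C\sigma^{n+1}/h_n\leq\mu .
\]
The first coordinates of the solutions of $\dot x=A_0x$ are the functions $y(\sigma t)$, where $y$ solves \eqref{seed}. Thus some solution grows exponentially. Since $\alpha(A_0)\leq-\sigma$, the choice $A=A_0$ gives $\varphi\leq\bar\varphi$ and settles Case~II.

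In Case~I we must also keep the variation of $\tilde A$ small. We have $\alpha(A_0(t))=-\sigma$ on one of the two sets $\{t:\chi(\nu\sigma t)=\pm1\}$. Call this set $S$, after removing the right endpoints of its intervals. It occupies a quarter of each period. Define
\[
A(t):=A_0(t)+\bar\varphi\,(4\one_S(t)-1)I .
\]
Then $\Vert A\Vert\leq\Vert A_0\Vert+3\kappa\leq1$. Moreover $\varphi=4\bar\varphi\one_S$ and $\tilde A=A_0-\bar\varphi I$, so all assumptions hold. The added scalar has mean zero and does not change the growth rates.

Finally, $\alpha(A_0)$ is a continuous semialgebraic function of the value of $\chi$, hence an absolutely continuous function of that value. As $\chi$ is Lipschitz and piecewise monotone, $\alpha(A_0(t))$ is locally absolutely continuous. When $\bar\varphi=\bar\gamma=0$, only the rotating block and $A_0$ are used. Both are Lipschitz with constant $\mu$ and have abscissa at most $-\kappa$. This completes the proof of Theorem~\ref{thm:main}.

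\section{Discussion and conclusion}\label{sec:conclusion}
For real systems with $\Vert A(t)\Vert\leq1$ and $\kappa\leq1/(4n)$, the number $\Theta$ decides worst-case stability unless $n^{-K}<\Theta<n^K$. Each of its four terms has its own destabilizing mechanism: a static perturbation, a slow rotation, short unstable pulses and parametric resonance. Measuring the variation of the shifted matrix, as in \cite{Liu}, removes the third term.

We have not computed $K$, and the value produced by the proof is large. The theorem therefore describes the limits of such criteria and is not a practical test in low dimension. The exact constants for fixed $n$, and the range $\kappa>1/(4n)$, are not settled here. We used the Euclidean norm in Lemma~\ref{lem:coeff} and in the small-gain step, and real coefficients in Lemma~\ref{lem:kernel}. Other norms and complex matrices would need separate arguments.

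\appendix
\section{Proof of Lemma~\ref{lem:segment}}\label{app:segment}
\begin{pf}
For $z\in\bH$, both logarithmic derivatives $p'(z)/(p(z)\pm d)$ have positive real part. If $p(z)\in(-d,d)$, their denominators would be real and of opposite signs, which is impossible. This proves the first assertion.

We may therefore write $p(z)=d\cosh\zeta$ with $u:=\re\zeta>0$, as is usual in the theory of Chebyshev polynomials. Let $w_j(s)$ be the zeros of $p-d\cos s$. Using the principal logarithm, define on $\bH$
\[
F(z):=\exp\Big(\frac1{n\pi}\int_0^\pi\sum_{j=1}^n\Log(z-w_j(s))\,ds\Big).
\]
The zeros $w_j(s)$ are bounded and lie outside $\bH$. Hence $F$ is holomorphic, $|\arg F|<\pi/2$, and $F(z)-z$ is bounded on $\bH$. The factorization
\[
\cosh\zeta-\cos s=\tfrac12e^\zeta(1-e^{-\zeta+is})(1-e^{-\zeta-is})
\]
and the mean value property give $|F|^n=de^u/2$. That is, $|F|=ce^{u/n}$.

For $H:=F-c^2/F$ we conclude that
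\[
\re H=2c\sinh(u/n)\cos(\arg F)\geq0,
\]
and that $H(z)-z$ is bounded. So $\re(H(z)-z)$ is a bounded harmonic function on $\bH$ whose lower limits on the imaginary axis are nonnegative. By the Phragm\'en--Lindel\"of principle it is nonnegative. Thus $2c\sinh(u/n)\geq\re z$, and the lemma follows from $|\cosh\zeta|\geq\sinh u$.
\end{pf}

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\begin{pf}
(i) Every zero is at distance at least $\re z$ from $z$. Every real zero, and one member of every conjugate pair, is at distance at least $|z|$.

(ii) Let $\mathcal S$ be the time shift by $1/(nr)$. The solution space is annihilated by $\prod_i(\mathcal S-\zeta_i)$, where $\zeta_i=e^{w_i/(nr)}$ and $w_i$ are the zeros of $p$. Since $|\zeta_i|\leq1$, Newton interpolation gives, on this space,
\[
\mathcal S^k=\sum_{j<n}b_j\prod_{i\leq j}(\mathcal S-\zeta_i),\qquad|b_j|\leq\binom kj .
\]
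Write $t=t'+k/(nr)$ with $0\leq t'<1/(nr)$. Then $|y(t)|$ is at most $\max_{[0,1/r]}|y|$ times $\sum_{j<n}2^j\binom kj\leq(1+2k)^n$.

(iii) Let $j:=\lfloor n/2\rfloor$. Factor $p$ into $j$ quadratics $z^2+bz+c$ with $0\leq b,c\leq4$ and, if $n$ is odd, one factor $z+a$ with $0\leq a\leq2$. The impulse response $y$ of $1/(z^2+bz+c)$ satisfies $\dot y^2+cy^2\leq1$. Hence $|y|\leq t$, $|\dot y|\leq1$ and $|\ddot y|\leq6$ for $t>0$.

Now $z^j/p$ is a product of $n-j$ factors of the form $z/(z^2+bz+c)$ or $1/(z+a)$. After weighting by $e^{-rt}$, the impulse response of each has supremum at most $1$ and total mass at most $1/r$. Dividing a quadratic factor by $z$ multiplies both bounds by $1/r$. Multiplying a factor of either type by $z$ gives a measure of weighted mass at most $1+6/r\leq7/r$.

Bound the convolution by the supremum of one factor and the masses of the others. For $k\leq j$ this gives $\bar G_k\leq r^{k+1-n}$. For $j<k<n$, at least one factor is left unchanged, and $\bar G_k\leq7^nr^{j+1-n}$. Therefore
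\begin{align*}
\sum_{k=1}^{n-1}\binom nk\bar G_k&\leq r^{1-n}\big((1+r)^n-1+14^nr^j\big)\\
&\leq r^{2-n}\big(en+14^nn^{1-j}\big).
\end{align*}
The sequence $14^nn^{1-\lfloor n/2\rfloor}$ is bounded, which proves the claim.
\end{pf}

\section{Proof of Proposition~\ref{prop:seed}}\label{app:seed}
\begin{pf}
For a triple $(P_0,d_0,\nu_0)$, let $\alpha_0$ be the largest real part of a zero of $P_0\pm d_0$. Let $\Lambda$ be the largest real part of a Floquet exponent of the corresponding equation \eqref{seed}. If $0<s<\Lambda-\alpha_0$, then
\begin{equation}\label{normalize}
P(z):=\frac{P_0(sz+s+\alpha_0)}{s^n},\quad d:=\frac{d_0}{s^n},\quad\nu:=\frac{\nu_0}s
\end{equation}
have both required properties. We construct such a triple, with the size bounds, for all $n$ above an absolute constant. For the finitely many other $n$ it suffices to achieve $\Lambda>\alpha_0$, because the size bounds then hold after enlarging $C$.

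\emph{Step 1: the polynomial for large $n$.}
Let $m$ be the largest even integer not exceeding $n$, and let
\[
R(z):=\cosh\big(m\arsinh(z/m)\big).
\]
This is a rescaled Chebyshev polynomial. It is real, has degree $m$ and leading coefficient $2^{m-1}m^{-m}$, and its zeros lie in $[-im,im]$. Put $p:=R$ for even $n$ and $p:=(1+z/n^3)R$ for odd $n$. Choose $d_0$ so that $P_0:=d_0p$ is monic, and let $\nu_0:=1$. Then $d_0\leq2n^3(n/2)^n$, and the zeros of $P_0$ and of $P_0\pm d_0$ have modulus at most $n^C$.

For $z\in\bH$ write $m\arsinh(z/m)=u+iv$, where $u>0$. Then
\begin{equation}\label{cheb}
\re z\leq m\sinh(u/m),\quad|p(z)|\geq|R(z)|\geq\sinh u,
\end{equation}
and $|R(z)\mp1|=\cosh u\mp\cos v\geq u^2/2$. Suppose that $p(z)=\pm1$. Then $n$ is odd and $u\leq h$, so $|z|\leq m\cosh(h/m)\leq2n$. It follows that $|R(z)\mp1|\leq|z|/n^3\leq2/n^2$, and hence $u\leq2/n$. By \eqref{cheb} we obtain, for either parity,
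\begin{equation}\label{alpha0}
\alpha_0\leq3/n .
\end{equation}

\emph{Step 2: comparison with a difference equation.}
Fix a nonzero smooth function $\phi$ supported in $[\frac14,\frac34]$, independent of $n$. Define $c_0=0$, $c_1=1$ and
\[
c_{k+1}+c_{k-1}+2(-1)^kc_k=0,\qquad k\geq1 .
\]
The sequence $c_1,c_2,\dots$ is $1,2,-5,-12,29,\dots$. Its absolute values are the Pell numbers, so $C^{-1}\leq|c_k|e^{-hk}\leq C$. The function $y_0(t):=\sum_{k\geq1}c_k\phi(t-k)$ satisfies
\[
\tfrac12\big(y_0(t+1)+y_0(t-1)\big)+\chi(t)y_0(t)=\tfrac12\phi(t).
\]
Let $y$ solve $p(D)y+\chi y=\phi/2$ with zero initial data.

Put $T:=\varepsilon_0n^2$ and $\lambda:=h+1/T$, where $\varepsilon_0\in(0,1)$ is an absolute constant fixed below. We take $n$ large in terms of $\varepsilon_0$. Let $\Vert f\Vert_\lambda$ be the $L^2$ norm of $e^{-\lambda t}f$. On the line $\re z=\lambda$, \eqref{cheb} gives $u\geq\lambda-\lambda^3/(6m^2)\geq h+1/(2T)$. Hence
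\begin{equation}\label{gain}
|p(z)|\geq1+\frac1{2T}.
\end{equation}
On the same line,
\begin{equation}\label{approx}
\Big|\frac{\cosh z}{p(z)}-1\Big|\leq\frac{C|z|^3}{n^2}.
\end{equation}
For $|z|\leq n^{2/3}$ this follows from $m\arsinh(z/m)=z+O(|z|^3/n^2)$, since $\cosh$ is bounded and Lipschitz on vertical strips. For larger $|z|$ it holds because the left side is at most $1+\cosh\lambda$.

By \eqref{gain}, $|\chi|\leq1$ and the small-gain theorem, $\Vert y\Vert_\lambda$ is finite. The Laplace transforms of $w:=y-y_0$ and $y_0$ satisfy
\[
\hat w+\frac{\widehat{\chi w}}p=\Big(\frac{\cosh z}p-1\Big)\hat y_0 .
\]
The translates of $\phi$ have disjoint supports, so $\Vert D^3y_0\Vert_\lambda\leq C\Vert y_0\Vert_\lambda$. Plancherel's theorem, \eqref{gain} and \eqref{approx} now give
\[
\Vert y-y_0\Vert_\lambda\leq(2T+1)\frac C{n^2}\Vert y_0\Vert_\lambda\leq C\varepsilon_0\Vert y_0\Vert_\lambda .
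\]
The $k$th term of $y_0$ has norm comparable to $e^{-k/T}$. Thus $\Vert y_0\one_{[2T,\infty)}\Vert_\lambda\geq C^{-1}\Vert y_0\Vert_\lambda$. The constants in the last two bounds do not depend on $\varepsilon_0$. Fixing $\varepsilon_0$ small, we conclude that
\begin{equation}\label{tail}
\Vert y\one_{[2T,\infty)}\Vert_\lambda\geq C^{-1}\Vert y\Vert_\lambda>0 .
\end{equation}

\emph{Step 3: the Floquet exponent.}
Let $l$ be the largest even integer not exceeding $T/n=\varepsilon_0n$. For $t\geq1$, $y$ solves a homogeneous equation of order $n$ and period $l$. The Cayley--Hamilton theorem for its monodromy matrix gives
\[
y(t)=\sum_{j=1}^nb_jy(t-jl),\qquad|b_j|\leq\binom nje^{jl\Lambda},
\]
for $t\geq1+nl$, and in particular for $t\geq2T$. Taking norms and using \eqref{tail}, we get
\[
\big(1+e^{l(\Lambda-\lambda)}\big)^n-1\geq C^{-1}.
\]
So $e^{l(\Lambda-\lambda)}\geq1/(Cn)$, and $\Lambda\geq h-C\ln n/n$. In view of \eqref{alpha0}, we may take $s=h-C\ln n/n$ in \eqref{normalize}, with a larger $C$. Then $s^{-n}\leq n^Ch^{-n}$ for large $n$. Thus $d\leq n^C/h_n$, and the other size bounds are immediate.

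\emph{Step 4: the remaining dimensions.}
Take $P_0:=(z^2+1)(z+3n)^{n-2}$ and $\nu_0:=2/\pi$, and let $d_0\to0$. Put $b:=P_0'(i)=2i(i+3n)^{n-2}$. The argument of $b$ differs from $\pi/2$ by less than $1/3$. First-order perturbation of the simple zeros $\pm i$ therefore gives
\[
\alpha_0\leq\frac{d_0}{3|b|}+o(d_0).
\]
The modal coordinates for these zeros satisfy
\[
\dot\zeta_\pm=\pm i\zeta_\pm-\frac{d_0\chi(\nu_0t)}{P_0'(\pm i)}\,y,
\]
where $y$ is $\zeta_++\zeta_-$ plus the contribution of the stable modes. At $d_0=0$, the monodromy matrix over $[0,2\pi]$ has the double semisimple eigenvalue $1$. Its derivative in $d_0$, compressed to that eigenspace, is
\[
-2\pi\begin{pmatrix}0&\chi_1/b\\ \overline{\chi_1/b}&0\end{pmatrix},\quad\chi_1:=\frac12\int_0^2\chi(t)e^{-i\pi t}dt .
\]
The eigenvalues of this matrix are $\pm2\pi|\chi_1/b|$, and they are the first-order terms of the perturbed multipliers \cite[Ch.~II]{Kato}. Since $\chi(t)\geq\sin\pi t$ on $[0,1]$, we have $|\chi_1|\geq1/2$. Hence $\Lambda\geq d_0/(2|b|)+o(d_0)$, which exceeds $\alpha_0$ for small $d_0$.
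\end{pf}

\end{document}
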